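\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\mx}{\widehat{E}}
\newcommand{\packets}{\mathit{packets}}
\newcommand{\codes}{\mathit{codes}}
\newcommand{\toplist}{\mathit{top}}
\newcommand{\pieces}{\mathit{pieces}}
\newcommand{\Advance}{\mathsf{Advance}}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\begin{document}
\sloppy

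\title{Computing Crisp Bisimulations for Fuzzy Structures\\
in $O(n^2(\log\log n)^2)$ Time on a Word RAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crisp bisimulations are used to minimize fuzzy automata, fuzzy transition systems and other structures that can be represented as fuzzy labeled graphs. Nguyen and Tran showed how to compute the largest crisp bisimulation of such a graph in time $O((m\log l+n)\log n)$, where $n$, $m$ and $l$ count the vertices, the nonzero edges and the distinct edge degrees. On dense graphs this is $O(n^2\log l\log n)$. We replace both logarithms by double logarithms: we give a deterministic algorithm that runs in time $O(n^2\log\log(2l)\log\log n)$. Its running time also adapts to the density. Without any restriction on $l$, it is $O((m+n)\log n)$ on all graphs, $o(m\log n)$ when $m=n^{2-o(1)}$, and $O(m(\log\log n)^2)$ when $m\geq n^2/\log^{O(1)}n$. We assume label sets of constant size, as Nguyen and Tran do, and a word RAM in which each degree occupies one word. The same bounds hold for computing a compact representation of the greatest fuzzy bisimulation under the G\"odel semantics.
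\end{abstract}

\section{Introduction}

In a fuzzy automaton, a fuzzy transition system or an interpretation of a fuzzy description logic, connections and properties hold to a degree between 0 and 1. Each of these structures can be viewed as a fuzzy labeled graph. A crisp bisimulation relates vertices that have the same properties and can match each other's edges, by edges of at least the same degree that lead to related vertices~\cite{CCK11}. Merging the vertices related by the largest crisp bisimulation is a standard way to reduce such a structure.

This article concerns the time needed to compute that relation. We write $n$ for the number of vertices, $m$ for the number of nonzero edges, and $l\geq 2$ for the number of distinct edge degrees.

\subsection{Related Work}

Wu {\em et al.}~\cite{WCBD18} test crisp bisimilarity for nondeterministic fuzzy transition systems in time $O(m^2n^4)$. Stanimirovi\'c {\em et al.}~\cite{SSC19} compute the closely related greatest invariant Boolean equivalences of weighted automata over additively idempotent semirings in time $O(n^3)$. The closest work to this one is that of Nguyen and Tran~\cite{NT}, who compute the largest crisp bisimulation of a fuzzy labeled graph in time $O((m\log l+n)\log n)$. This is still the bound quoted for the problem in~\cite{Nguyen26}. Nguyen~\cite{Nguyen21} obtained the same bound for a compact representation of the greatest fuzzy bisimulation under the G\"odel semantics, and $O(m\log l\log n+n^2)$ for the explicit relation.

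The problem is also a case of minimization for systems weighted in a commutative monoid, here $([0,1],\max,0)$. For a non-cancellative monoid $A$ and $m\geq n$, the generic algorithm of Wi{\ss}mann {\em et al.}~\cite{WDMS} takes time $O(m\log n\log\min(m,|A|))$. Lombardy and Sakarovitch~\cite{LS22} ask whether $O(m\log n)$ can be reached for non-cancellative weights such as those of the $(\min,+)$ semiring.

For crisp graphs, the classical bound is $O((m+n)\log n)$. It is due to Paige and Tarjan~\cite{PT87}, who build on Hopcroft's technique~\cite{Hopcroft71}. Berkholz {\em et al.}~\cite{BBG} prove a matching lower bound in a model where a refinement step pays for every edge between the sets involved. Groote {\em et al.}~\cite{GMV} prove one for partition refinement on a family of sparse systems. Neither result excludes a faster RAM algorithm for dense graphs.

\subsection{Motivation and Contributions}

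A fuzzy relation that expresses similarity or preference is often nonzero on most pairs, and its degrees may all be different. On such inputs the bound of~\cite{NT} is $O(n^2\log^2 n)$. Even an algorithm that matched Paige and Tarjan would have the bound $O(n^2\log n)$.

Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm with running time
\[
O\Bigl((m+n)\,\lambda\,\log\bigl(1+\mu/\lambda\bigr)\Bigr),
\]
where $D=2+n^2/(m+n)$, $\lambda=\log(D\log n)$ and $\mu=\min(\log n,D\log l)$. The label sets have constant size, and the algorithm runs on a word RAM with one word per degree. If degrees can only be compared, an additive term $O(m\log l)$ pays for ranking them. Some special cases are as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Inputs & Nguyen and Tran~\cite{NT} & This article\\
\hline
$m=\Theta(n^2)$ & $O(n^2\log l\log n)$ & $O(n^2\log\log(2l)\log\log n)$\\
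$m\geq n^2/\log^{O(1)}n$ & $O(m\log l\log n)$ & $O(m(\log\log n)^2)$\\
$m=n^{2-o(1)}$ & $O(m\log l\log n)$ & $o(m\log n)$\\
\hline
$m=\Theta(n^2)$, $l=O(1)$ & $O(n^2\log n)$ & $O(n^2)$\\
arbitrary & $O((m\log l+n)\log n)$ & $O((m+n)\log n)$\\
\hline
\end{tabular}
\end{center}

The last two rows need only standard tools, namely tournament trees and word packing (Lemma~\ref{lem:small}). The main contribution is the first three rows, which go below $m\log n$ for every~$l$. When $m\leq n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, our bound remains of order $(m+n)\log n$.

Word packing alone gains nothing when $l=n^{\Omega(1)}$, since a degree then needs $\Omega(\log n)$ bits. Moreover, a maximum cannot be updated by subtraction. We therefore describe each degree by its approximate rank within a block, at several precisions. Many edges, described coarsely, are handled as one \emph{packet}. A packet is broken into more precise halves only when one of its edges comes close to being a maximum. The key estimate (Lemma~\ref{lem:broken}) says that, if many precise packets have been broken in a set that leaves a block, then this set is much smaller than the block. This can happen to a vertex only a few times.

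Several ingredients are borrowed. The refinement loop comes from~\cite{PT87,NT}. Processing equal short patterns together is the method of Arlazarov {\em et al.}~\cite{ADKF70}, and Feder and Motwani~\cite{FM95} used shared adjacency patterns to obtain speed-ups governed by $\log(n^2/m)$ for other graph problems. Refreshing data of twice the size half as often resembles the tape simulation of Hennie and Stearns~\cite{HS66}.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the definitions and the model of computation. Section~\ref{sec:skeleton} reduces the problem to maintaining the row maxima of a matrix while its set of columns is split. Section~\ref{sec:impl} solves that problem and proves the main theorem. Section~\ref{sec:goedel} treats fuzzy bisimulations, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

We follow the notation of~\cite{NT}. A \emph{fuzzy graph} $G=\tuple{V,E,L,\SV,\SE}$ has finite sets $V$ of vertices, $\SV$ of vertex labels and $\SE$ of edge labels, together with functions $E:V\times\SE\times V\to[0,1]$ and $L:V\to(\SV\to[0,1])$. A non-empty relation $Z\subseteq V\times V$ is a (crisp) \emph{bisimulation} of $G$ if, for all $\tuple{x,x'}\in Z$ and $r\in\SE$:
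\begin{itemize}
\item[(B1)] $L(x)=L(x')$;
\item[(B2)] if $E(x,r,y)>0$, then $E(x,r,y)\leq E(x',r,y')$ for some $y'$ with $\tuple{y,y'}\in Z$;
\item[(B3)] if $E(x',r,y')>0$, then $E(x',r,y')\leq E(x,r,y)$ for some $y$ with $\tuple{y,y'}\in Z$.
\end{itemize}
The identity is a bisimulation, and bisimulations are closed under inverse, composition and non-empty union~\cite[Proposition~2.1]{NT}. Hence every equivalence relation on $V$ contains a largest bisimulation, which is again an equivalence relation.

For $\emptyset\neq Y\subseteq V$, let $\mx(x,r,Y)=\max_{y\in Y}E(x,r,y)$. A partition $\bbP$ of $V$ is \emph{stable with respect to $Y$} if, for every $r\in\SE$, the function $\mx(\cdot,r,Y)$ is constant on each block of $\bbP$. It is \emph{stable} if it is stable with respect to each of its own blocks. It is then stable with respect to every union of its blocks as well. The following observation underlies~\cite[Lemma~3.2]{NT}.

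\begin{lemma}\label{lem:char}
An equivalence relation on $V$ is a bisimulation iff its partition is stable and $L$ is constant on each block.
\end{lemma}

\begin{proof}
For equivalent $x$ and $x'$, (B2) says that $\mx(x,r,Y)\leq\mx(x',r,Y)$ for every block $Y$, and (B3) says the reverse.
\end{proof}

\paragraph{The model.}
As in~\cite{NT}, $|\SV|$ and $|\SE|$ are bounded by a constant. The input lists $L$ and the $m$ nonzero values of $E$, with $V=\{1,\dots,n\}$. We use a RAM with words of $\Omega(\log n)$ bits and the usual arithmetic and bitwise instructions. Each degree occupies one word, and the order of degrees is the order of these words as integers. This is so for fixed-point and for nonnegative floating-point numbers. We use Han's theorem~\cite{Han04} that $k$ one-word integers can be sorted deterministically in time $O(k\log\log k)$. Logarithms are to base 2, and we assume $n\geq16$.

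Let $l$ be the number of distinct values of $E$, or 2 if there are fewer than two. Put
\[
M=m+n,\qquad D=2+\frac{n^2}{M},\qquad \lambda=\log(D\log n),\qquad \mu=\min(\log n,\,D\log l),
\]
\[
T=M\lambda\log(1+\mu/\lambda).
\]
Note that $MD=\Theta(n^2)$. Since $\log(1+z)\geq\min(1,z)$ for $z\geq0$, we have $T\geq M\min(\lambda,\mu)$. Consequently,
\begin{equation}\label{eq:lower}
n\log n=O(M\log D),\qquad M\log D=O(T),\qquad M\min(\log l,\log\log n)=O(T).
\end{equation}
For the first estimate, observe that either $M\geq n^{3/2}$ or $\log D\geq\frac12\log n$.

We begin by replacing the positive edge degrees by their ranks in $\{1,\dots,l\}$. To do so, insert them into a balanced search tree, and switch to Han's algorithm if more than $\log n$ distinct values appear. By~\eqref{eq:lower}, this takes time $O(T)$. No other step depends on the representation of degrees. The search tree alone does the job in time $O(m\log l)$ using only comparisons.

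We also use a standard grouping technique~\cite{CP95}. After $O(n)$ preprocessing, any $k$ items with keys of $O(\log n)$ bits can be grouped by key in time $O(k)$. One splits the groups by each of the $O(1)$ base-$n$ digits in turn, using one array of $n$ lists and clearing only the cells that were touched.

\section{The Skeleton of the Algorithm}
\label{sec:skeleton}

We regard $E$ as a matrix. Its \emph{rows} are the $O(n)$ pairs $\rho=\tuple{x,r}$, its \emph{columns} are the vertices, and its \emph{entries} are its $m$ nonzero cells. We write $\mx(\rho,Y)$ for $\mx(x,r,Y)$.

Let $\bbQ$ be a partition of the columns, initially $\{V\}$. A \emph{cut} $\tuple{S,Y}$ consists of a block $Y\in\bbQ$ and a non-empty set $S\subset Y$, given as a list, with $|S|\leq|Y|/2$. It replaces $Y$ in $\bbQ$ by $S$ and $Y\setminus S$. Its \emph{answer} is the list of triples
\[
\tuple{\rho,\ \mx(\rho,S),\ \mx(\rho,Y\setminus S)}\qquad\text{for all rows $\rho$ with }\mx(\rho,S)>0.
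\]
These rows are said to be \emph{reported}. We call $S$ the \emph{cut set}.

\begin{lemma}\label{lem:cuts}
In any sequence of cuts, the cut sets have total size at most $n\log n$, and the answers have total length $O(M\log D)$.
\end{lemma}

\begin{proof}
The sizes of the successive cut sets that contain a given column decrease by a factor of at least 2. This gives the first claim. It also shows that a column lies in at most $1+\log D$ cut sets of size less than $D$. A reported row has an entry in the cut set, so these cuts report at most $m(1+\log D)$ rows in total.

The sum $\sum_{Y\in\bbQ}\max(0,|Y|-D)$ is at most $n$ and never increases. It drops by $D$ at each cut with $|S|\geq D$. So there are at most $n/D$ such cuts, and they report $O(n^2/D)=O(M)$ rows.
\end{proof}

Let $\bbP_0$ be the partition of $V$ according to $L(x)$ and the values $\mx(x,r,V)$ for $r\in\SE$. Algorithm~\ref{alg:main} is the skeleton of~\cite{NT}, with a single partition $\bbQ$ for all edge labels.

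\begin{algorithm}[ht]
\caption{$\mathsf{RefineByCuts}$\label{alg:main}}
\Input{a fuzzy graph $G$.}
\Output{the partition of the largest bisimulation of $G$.}
$\bbP:=\bbP_0$, $\bbQ:=\{V\}$\;
\While{$\bbP\neq\bbQ$}{
 choose $Y\in\bbQ$ and $S\in\bbP$ with $S\subset Y$ and $|S|\leq|Y|/2$\;
 perform the cut $\tuple{S,Y}$ and obtain its answer\;
 give each vertex $x$ that has a reported row a key, which lists for every $r\in\SE$ the two values reported for $\tuple{x,r}$, or a blank if that row is not reported\;
 split each block of $\bbP$ by keys, its vertices without a key forming one part\;
}
\Return{$\bbP$}\;
\end{algorithm}

\begin{lemma}\label{lem:loop}
Suppose that, on entering the loop, $\bbP$ refines $\bbQ$ and is stable with respect to every block of $\bbQ$. Then the loop ends with $\bbP=\bbQ$ equal to the coarsest stable refinement of the initial~$\bbP$.
\end{lemma}

\begin{proof}
Assume the hypothesis at the start of an iteration. Some $Y\in\bbQ$ contains two blocks of $\bbP$, and the smaller of them can serve as $S$. Consider the pairs $\tuple{\mx(x,r,S),\mx(x,r,Y\setminus S)}$. For a reported row the first component is positive. For an unreported row the pair is $\tuple{0,\mx(x,r,Y)}$, and $\mx(x,r,Y)$ depends only on $r$ and the block of $x$. Thus two vertices of a block stay together iff their pairs agree for every $r$. In particular, the hypothesis is preserved.

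If a stable partition $\bbS$ refines $\bbP$, then $S$ and $Y\setminus S$ are unions of blocks of $\bbS$. The pairs are therefore constant on the blocks of $\bbS$, and $\bbS$ refines the new $\bbP$ too. Every iteration adds a block to $\bbQ$, so the loop ends. At that point $\bbP=\bbQ$, and hence $\bbP$ is stable.
\end{proof}

\begin{theorem}\label{thm:skeleton}
Algorithm~\ref{alg:main} is correct. Apart from the time needed to answer its cuts, it runs in time $O(M\log D)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:char}, the partition of the largest bisimulation is the coarsest stable refinement of $\bbP_0$. So correctness follows from Lemma~\ref{lem:loop}.

The partition $\bbP_0$ is computed in time $O(m+n\log n)$. As in~\cite{PT87}, each block of $\bbP$ stores its size and a doubly linked list of its vertices, and each block of $\bbQ$ stores a list of the blocks of $\bbP$ in it. Members point to the block that contains them. A further list holds the blocks of $\bbQ$ with at least two members. Then $Y$ and $S$ are chosen in constant time.

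Keys have $O(\log n)$ bits. We group the vertices with keys by block and key, and move each group to a new block unless it is all that remains of its old block. This takes time linear in the length of the answer. Now apply Lemma~\ref{lem:cuts} and~\eqref{eq:lower}.
\end{proof}

\section{Implementation Details and Complexity Analysis}
\label{sec:impl}

We show that any sequence of cuts can be answered online in total time $O(T)$. Small and large blocks are treated by different methods.

\subsection{Small Blocks}

The next lemma uses the familiar bound on the size of a union of paths in a balanced tree (see, e.g.,~\cite{BT79}).

\begin{lemma}\label{lem:small}
Let $h\geq1$. Suppose that some pairwise disjoint blocks, each of size at most $2^h$, are designated as they arise. All later cuts inside these blocks can be answered in total time
\[
O(M\log D+M\mu h/\log n).
\]
\end{lemma}

\begin{proof}
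\emph{Case $\mu=\log n$.} For each designated block and each row with entries in it, build a balanced binary tree with these entries as leaves. Every node stores the maximum of the leaves below it, and every entry points to its leaf.

To answer a cut $\tuple{S,Y}$, group the entries of $S$ by row. Suppose that a row has $k\geq1$ of them, and that its tree for $Y$ has $d$ leaves, counting those that were cleared earlier. Clear the $k$ leaves by setting them to 0, mark their ancestors, and recompute the marked nodes in postorder. This tree now serves $Y\setminus S$. Build a new tree for $S$ from the $k$ entries. The two roots give the triple to be reported.

At depth $i$, at most $\min(2^i,k)$ nodes are marked. So the row costs $O(k(1+\log(d/k)))$, and we charge $1+\log(d/k)$ to each of the $k$ entries. Such an entry moves from a tree with $d$ leaves to a tree with $k$ leaves. Its logarithmic charges therefore telescope to at most $h$. It is also charged at most $h$ times. The total time is $O(Mh)$.

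\emph{Case $\mu=D\log l$.} A rank has $b=\lceil\log(l+1)\rceil$ bits. Store every column, including its zeros, as a vector with $g=\max(1,\lfloor(\log n)/(4b)\rfloor)$ ranks per word. A vector occupies $W=O(n\log l/\log n)$ words, and all vectors are built in time $O(m+nW)$. If $g>1$, tabulate in time $O(n)$ the fieldwise maximum of two words and the list of nonzero fields of a word.

Now apply the method of the first case to a single row whose entries are these vectors, with the coordinatewise maximum. It performs $O(nh)$ vector operations, in time $O(nhW)=O(M\mu h/\log n)$. Extracting an answer from the two roots takes time $O(W)$ plus the length of the answer. Lemma~\ref{lem:cuts} bounds the sum of these lengths.
\end{proof}

Put $\kappa=\lceil2\lambda\rceil$. If $\mu\leq8\kappa$, we designate $V$ itself and take $h=\log n$. The time is then $O(M\log D+M\mu)$, which is $O(T)$ because $\mu/\lambda$ is bounded. From now on we assume $\mu>8\kappa$ and put
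\[
h=\frac{8\kappa\log n}{\mu},\qquad\text{so that}\qquad 8\kappa\leq h<\log n.
\]

\subsection{Data Structures}
\label{sec:ds}

\paragraph{Frames.}
Certain blocks are declared to be \emph{frames} when they arise, the first one being $V$. A frame $F$ is a fixed set of columns. It is \emph{large} if $|F|\geq2^h$, and \emph{small} otherwise. A small frame is designated for Lemma~\ref{lem:small}, and no further frames are declared inside it.

A large frame $F$ is responsible for one block $Y\subseteq F$, initially $F$ itself. The columns of $Y$ are called \emph{live} and are kept in a doubly linked list. A cut $\tuple{S,Y}$ makes $S$ a new frame, a \emph{child} of $F$, and leaves $Y\setminus S$ live. If then $|Y\setminus S|\leq|F|/2$, the block $Y\setminus S$ also becomes a child of $F$, and $F$ is retired.

The children of $F$ are pairwise disjoint and have size at most $|F|/2$. Hence the frames containing a column form a chain, and
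\begin{equation}\label{eq:frames}
\textstyle\sum_F|F|\leq n(1+\log n).
\end{equation}

For $j\geq0$ and a large frame $F$, define
\[
t_j=2^j\kappa,\qquad q_j(F)=\Bigl\lfloor\frac{\log|F|}{t_j}\Bigr\rfloor,\qquad \beta_j(F)=2^{t_j(q_j(F)-2)}.
\]
Then $q_{j+1}(F)=\lfloor q_j(F)/2\rfloor$ and
\begin{equation}\label{eq:beta}
|F|\,2^{-3t_j}<\beta_j(F)\leq|F|\,2^{-2t_j},\qquad\text{whence}\qquad\beta_{j+1}(F)\leq\beta_j(F).
\end{equation}
The \emph{order} of $F$ is the unique $J\geq0$ with $8t_J\leq\log|F|<16t_J$. It exists because $h\geq8\kappa$. We have $J\leq\log\log n\leq\kappa$ and $\beta_J(F)\geq1$.

\paragraph{Strips.}
Divide the rows into $O(n/2^\kappa)$ \emph{strips} of at most $2^\kappa$ rows each; note that $2^\kappa<n$. A large frame has a separate copy of the structures below for every strip. In describing them we fix a strip, and rows and entries are those of this strip. We write $e(X)$ for the number of its entries in a set $X$ of columns. The entries of each column are kept in a fixed array. Let $F$ be a large frame of order $J$.

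\paragraph{Buckets.}
Every row has an ordered forest, possibly empty, whose leaves are all at depth $J$. The nodes at depth $j$ are the \emph{$j$-buckets}, and they form \emph{level $j$}. Each entry of the row in $F$ is assigned to a leaf, and it \emph{belongs} to that leaf and to its ancestors. Buckets may be empty. We require the following.
\begin{itemize}
\item[(C1)] In each row, an entry of an earlier leaf is at least as large as an entry of a later leaf.
\item[(C2)] At most $\beta_j(F)$ entries belong to a $j$-bucket.
\item[(C3)] The $j$-buckets of the whole strip have distinct positive numbers less than $2^{5t_j}$.
\end{itemize}
The forests are stored, but lists of the entries in each bucket are not.

\paragraph{Packets and codes.}
For $0\leq j\leq J$, divide the array of each column of $F$ into consecutive \emph{$j$-packets} of $2^{J-j}$ entries, the last of which may be shorter. A $J$-packet is a single entry. For $j<J$, a $j$-packet is the union of one or two $(j+1)$-packets, called its \emph{halves}. A set $X\subseteq F$ has at most
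\begin{equation}\label{eq:packets}
|X|+e(X)\,2^{j-J}=|X|+e(X)\,t_j/t_J
\end{equation}
$j$-packets.

The \emph{code} of a $j$-packet is the sequence of the numbers of the $j$-buckets to which its entries belong. It is written in $2^{J-j}$ fields of $5t_j$ bits, with zeros for missing entries. Every column stores the codes of its packets at all levels. The forests and codes together form a \emph{coding} of $F$.

At every level, a code has $5t_J$ bits. Since
\begin{equation}\label{eq:table}
2^{5t_J}\cdot2^J\leq2^{6t_J}\leq|F|,
\end{equation}
we can run through all strings of this length, and through all their fields, in time $O(|F|)$.

\paragraph{Working lists.}
The coding of $F$ does not change while $F$ is in use. What changes is the way the live entries are stored. We keep:
\begin{itemize}
\item $\packets_j[c]$, a doubly linked list of the currently \emph{stored} $j$-packets with code $c$;
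\item $\codes_j[b]$, a fixed list of all $5t_J$-bit strings that, read as codes of level $j$, have a field naming the $j$-bucket $b$;
\item $\toplist[\rho]$, a doubly linked list of some entries of the row $\rho$, in non-increasing order;
\item for each row, a cursor in the preorder traversal of its forest; the buckets that the cursor has passed are called \emph{opened};
\item $\pieces[y]$, a doubly linked list of the stored packets and the members of $\toplist$ lists that lie in the column $y$.
\end{itemize}
Cross pointers allow $\pieces$ to be updated in constant time whenever a $\packets$ or $\toplist$ list gains or loses an element.

\subsection{Initialization}
\label{sec:init}

Let $F$ be a new large frame of order $J$. Two operations construct the levels of its coding.

\begin{lemma}\label{lem:build}
Level $J$ of a coding of $F$, with its codes, can be built in time $O(|F|+e(F)\log\log n)$. For $j<J$, given the levels $j+1,\dots,J$ and their codes, level $j$ and its codes can be built in time $O(|F|+e(F)\,2^{j-J})$.
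\end{lemma}

\begin{proof}
Both operations use the following greedy step at the level $j$ being built. For each row we have a sequence of items. Each item has weight at most $\beta_j(F)$, and the total weight is at most $|F|$. From left to right, form maximal runs of weight at most $\beta_j(F)$, and make each run a $j$-bucket. Two consecutive runs together weigh more than $\beta_j(F)$. By~\eqref{eq:beta}, a row gets at most $2|F|/\beta_j(F)+1<2^{3t_j+2}$ buckets. The strip thus gets fewer than $2^{\kappa+3t_j+2}\leq2^{5t_j}$ buckets. So (C2) and (C3) hold at level $j$.

For level $J$, sort the entries of each row in non-increasing order by Han's algorithm, and use them as items of weight 1. This gives (C1). The code of an entry is the number of its run.

For $j<J$, the items are the $(j+1)$-buckets, weighted by their numbers of entries in $F$. These weights are at most $\beta_{j+1}(F)\leq\beta_j(F)$. To find them, count for each string $c$ the $(j+1)$-packets of $F$ with code $c$, and add that count to every bucket named in $c$. The greedy step then gives every $(j+1)$-bucket a parent. For each code that occurred, tabulate the string obtained by replacing each field by the $5t_j$-bit number of the parent, zeros remaining zeros. The code of a $j$-packet is the concatenation of the table values for its halves, padded with zeros if necessary. We spend constant time per packet and per field of a string, so the time bound follows from~\eqref{eq:packets} and~\eqref{eq:table}.
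\end{proof}

For $F=V$, we build all levels, from $J$ down to 0. If $F$ has a parent $F'$, we use the following rule.
\begin{quote}
A level $j\leq J$ is \emph{inherited} from $F'$ if $q_j(F)=q_j(F')$. The other levels are built by Lemma~\ref{lem:build}, in decreasing order of $j$.
\end{quote}
To inherit a level is to copy its buckets and to leave its codes in the columns untouched.

This rule produces a coding. Indeed, if $q_j(F)=q_j(F')$ for some $j\leq J$, then $q_i(F)=q_i(F')$ for all $i\geq j$. So $F'$ has order $J$ too, the packets are the same, and the levels $j,\dots,J$ are all inherited. They satisfy (C1) and (C3) as before. They satisfy (C2) because $F\subset F'$ and $\beta_i(F)=\beta_i(F')$ for $i\geq j$. Copying takes time $O(|F|)$ by (C3) and~\eqref{eq:table}.

Next we create the lists $\codes_j[b]$, empty working lists, and cursors at the start of the traversals. By~\eqref{eq:table}, this takes time $O((J+1)|F|)$. Finally, we store all 0-packets of $F$ and call the procedure $\Advance$, defined below, for every row.

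\subsection{The Revised Algorithm}

The procedure $\Advance(\rho)$ opens buckets until the largest live entry of the row $\rho$ is found. A packet that it removes from a $\packets$ list is said to be \emph{broken}. Each packet is broken at most once in a frame.

\begin{algorithm}[ht]
\caption{$\Advance(\rho)$, in a frame of order $J$\label{alg:advance}}
\While{$\toplist[\rho]$ is empty and $\rho$ has an unopened bucket}{
 open the next bucket $b$ of $\rho$ in preorder, and let $j$ be its depth\;
 \ForEach{$c\in\codes_j[b]$ and each packet $p\in\packets_j[c]$}{
  remove $p$ from $\packets_j[c]$\;
  \eIf{$j<J$}{
   store the halves of $p$ in the lists $\packets_{j+1}$ for their codes\;
  }{
   add the single entry of $p$ to $\toplist[\rho]$\;
  }
 }
}
\If{entries were added to $\toplist[\rho]$}{
 sort $\toplist[\rho]$ by Han's algorithm\;
}
\end{algorithm}

\begin{example}
We ignore the numerical constraints and take $J=1$, two rows $\rho$ and $\sigma$, and four columns $y_1,\dots,y_4$. Let the rows be $(8,6,4,2)$ and $(7,3,5,1)$. Let each leaf hold one entry and each 0-bucket two. A 0-packet is then a whole column. The call $\Advance(\rho)$ breaks the 0-packets of $y_1$ and $y_2$ and finds the entry 8. The first 0-bucket of $\sigma$ meets $y_1$ and $y_3$, so $\Advance(\sigma)$ breaks just one more 0-packet, that of $y_3$, and finds 7. The column $y_4$ is still a single piece and can be deleted in one step.
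\end{example}

A cut $\tuple{S,Y}$, where $Y$ is the live part of a large frame $F$, is answered as follows.
\begin{enumerate}
\item In every strip of $F$, use the lists $\pieces[y]$ for $y\in S$ to delete all stored packets and all members of $\toplist$ lists in the columns of $S$.
\item Initialize the frame $S$, and find all nonzero values $\mx(\rho,S)$. If $S$ is large, they are the heads of its $\toplist$ lists. If $S$ is small, scan its entries.
\item For each row $\rho$ with $\mx(\rho,S)>0$, call $\Advance(\rho)$ in $F$. Report the head of $\toplist[\rho]$ as $\mx(\rho,Y\setminus S)$, or 0 if this list is empty.
\item If $|Y\setminus S|\leq|F|/2$, initialize the frame $Y\setminus S$ and retire $F$.
\end{enumerate}
Step 2 may overwrite codes, but only in columns that $F$ no longer uses. The revised algorithm is Algorithm~\ref{alg:main} with cuts answered in this way in large frames, and by Lemma~\ref{lem:small} in small frames.

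\begin{lemma}\label{lem:correct}
In each strip of a large frame, the following assertions hold before and after every opening of a bucket and every deletion of a column.
\begin{enumerate}
\item Every live entry is either in exactly one stored packet or in the $\toplist$ list of its row. No other entries occur in stored packets or $\toplist$ lists.
\item A live entry of an opened $j$-bucket is not in a stored packet of level at most $j$.
\item The list $\toplist[\rho]$ consists of the live entries of the opened leaves of $\rho$.
\end{enumerate}
Moreover, all cuts are answered correctly.
\end{lemma}

\begin{proof}
The first assertion holds when the 0-packets are stored, and it is preserved by breaking and deleting. The level of the stored packet that contains a given entry never decreases. When a $j$-bucket $b$ is opened, its parent, if any, has already been opened. So the stored packets containing entries of $b$ have level at least $j$. Those of level $j$ have $b$ in their codes, and they are all broken. This proves the second assertion. Taking $j=J$, every live entry of an opened leaf is in its $\toplist$ list. Conversely, an entry is put there only when its own leaf is opened. This proves the third assertion.

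The opened leaves of a row form an initial segment of its leaves. By (C1), the largest member of a non-empty list $\toplist[\rho]$ is therefore a largest live entry of $\rho$. It is the head of the list, because entries are added only in calls that start with an empty list and end by sorting it. If the list is empty after $\Advance(\rho)$, then all leaves have been opened and $\rho$ has no live entries. The procedure changes the $\toplist$ list of no other row, and it is called for every row that loses an entry. Hence the values used in steps 2 and 3 are correct.
\end{proof}

\subsection{Complexity Analysis}

We first bound the number of broken packets.

\begin{lemma}\label{lem:broken}
Fix a strip and a large frame $F$ of order $J$.
\begin{enumerate}
\item At any time and for any $j\leq J$, at most $|F|\,2^{-t_j}$ broken $j$-packets lie in live columns.
\item When a set $S$ is cut from the live part of $F$, the number of broken packets in its columns is at most
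\[
(J+1)|S|+2e(S)\min\Bigl(1,\frac{\log(|F|/|S|)}{t_J}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ and $b'$ be opened $j$-buckets of a row $\rho$, with $b$ the earlier one. When $b'$ was opened, all leaves in the subtree of $b$ had been opened and $\toplist[\rho]$ was empty. By Lemma~\ref{lem:correct}, $b$ has had no live entries since then. Thus, in each row, at most one opened $j$-bucket has live entries. By (C2) and~\eqref{eq:beta}, the opened $j$-buckets of the strip contain at most
\[
2^\kappa\beta_j(F)\leq|F|\,2^{\kappa-2t_j}\leq|F|\,2^{-t_j}
\]
live entries. Every broken $j$-packet has an entry in an opened $j$-bucket, and distinct $j$-packets are disjoint. The first assertion follows.

Let $\Delta=\log(|F|/|S|)$. Just before the cut, the columns of $S$ are live. If $t_j\geq\Delta$, they contain at most $|F|2^{-\Delta}=|S|$ broken $j$-packets by the first assertion. If $t_j<\Delta$, we bound the number of broken $j$-packets by the number of all $j$-packets, which by~\eqref{eq:packets} is at most $|S|+e(S)t_j/t_J$. The numbers $t_j$ with $j\leq J$ and $t_j<\Delta$ sum to at most $2\min(t_J,\Delta)$. Summing over $j$ gives the second assertion.
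\end{proof}

\begin{lemma}\label{lem:strip}
The total time spent on large frames in a strip with $e$ entries is
\[
O\bigl(e\,\kappa\log(1+\mu/\lambda)+n\log^2n\bigr),
\]
apart from constant time for each reported row.
\end{lemma}

\begin{proof}
Consider a large frame $F$ of order $J$, and let $B(F)$ be the number of packets broken in it. Every bucket is opened at most once. By (C3) and~\eqref{eq:table}, moving the cursors and scanning the lists $\codes_j[b]$ therefore takes time $O((J+1)|F|)$. The number of pieces ever inserted or deleted is $O(|F|+e(F)2^{-J}+B(F))$. Sorting costs $O(\log\log n)$ for each broken $J$-packet. So, apart from building its coding, $F$ costs
\begin{equation}\label{eq:framecost}
O\bigl((J+1)|F|+e(F)\,2^{-J}+B(F)\log\log n\bigr).
\end{equation}

A broken packet lies either in a cut set $S$ taken from the live part of $F$, or in a column that is still live when $F$ is retired or the sequence of cuts ends. These cut sets are pairwise disjoint, so Lemma~\ref{lem:broken} gives
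\begin{equation}\label{eq:B}
B(F)\leq2(J+1)|F|+\sum_S2e(S)\min\Bigl(1,\frac{\log(|F|/|S|)}{t_J}\Bigr).
\end{equation}

In Lemma~\ref{lem:build}, \eqref{eq:framecost} and~\eqref{eq:B}, the terms that do not involve $e(\cdot)$ contribute time $O((J+1)|F|\log\log n)=O(|F|\log n)$ per frame. This also covers copying inherited levels. By~\eqref{eq:frames}, their sum is $O(n\log^2n)$.

We distribute the other terms evenly over the entries that they count. Fix an entry and an order $J$. Let $F_1\supset\dots\supset F_k$ be the large frames of order $J$ that contain its column, so that each $F_{i+1}$ is a child of $F_i$. The numbers $\log|F_i|$ lie in $[8t_J,16t_J)$ and decrease by at least 1 at each step. Hence $k\leq8t_J$. Also, $q_j(F_i)$ is non-increasing in $i$ and takes at most $8\cdot2^{J-j}$ values. By the rule of Section~\ref{sec:init}, level $j$ is built in at most $8\cdot2^{J-j}$ of these frames. Up to constant factors, the entry receives the following charges.
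\begin{itemize}
\item \emph{Building level $J$.} This happens at most 8 times and costs $\log\log n$ each time.
\item \emph{Building the levels $j<J$.} The total is at most $\sum_{j<J}8\cdot2^{J-j}\cdot2^{j-J}=8J$.
\item \emph{Storing and deleting 0-packets.} The total is at most $8t_J\cdot2^{-J}=8\kappa$.
\item \emph{Breaking packets.} For $i<k$, the only cut set of $F_i$ that can contain the column is $F_{i+1}$. For $F_k$ we use that the minimum in~\eqref{eq:B} is at most 1. So the total is at most
\[
2\Bigl(1+\sum_{i<k}\frac{\log(|F_i|/|F_{i+1}|)}{t_J}\Bigr)\log\log n\ \leq\ 18\log\log n.
\]
\end{itemize}
Since $J\leq\log\log n\leq\kappa$, the entry is charged $O(\kappa)$ for each order.

Finally, if $J$ is the order of a large frame, then $h/16<t_J\leq(\log n)/8$. The ratio of these bounds is $\mu/(4\kappa)$. Thus at most $1+\log(\mu/(4\kappa))\leq\log(1+\mu/\lambda)$ orders occur.
\end{proof}

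\begin{proposition}\label{prop:cuts}
Any sequence of cuts can be answered online and deterministically in total time $O(T)$.
\end{proposition}

\begin{proof}
The case $\mu\leq8\kappa$ was settled after Lemma~\ref{lem:small}. In the other case, correctness is given by Lemmas~\ref{lem:small} and~\ref{lem:correct}.

The small frames are pairwise disjoint. Scanning them in step 2 takes time $O(M)$, and the cuts inside them take time $O(M\log D+M\mu h/\log n)=O(M\kappa)$. This is $O(T)$ because $\kappa=O(\lambda)$ and $\mu>\lambda$. Reporting rows costs $O(M\log D)$ by Lemma~\ref{lem:cuts}. Distributing the entries over the strips costs $O(m+n^2/2^\kappa)$. Summing Lemma~\ref{lem:strip} over the $O(n/2^\kappa)$ strips gives
\[
O\Bigl(m\kappa\log(1+\mu/\lambda)+\frac{n^2\log^2n}{2^\kappa}\Bigr).
\]
The first term is $O(T)$. Since $2^\kappa\geq D^2\log^2n$, the second is $O(n^2/D)=O(M)$.
\end{proof}

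Combining the ranking step of Section~\ref{sec:prel} with Theorem~\ref{thm:skeleton}, Proposition~\ref{prop:cuts} and~\eqref{eq:lower}, we obtain the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a fuzzy graph with label sets of constant size, given on a word RAM with one word per degree as in Section~\ref{sec:prel}. The partition of the largest bisimulation of $G$ can be computed deterministically in time
\[
O\bigl((m+n)\,\lambda\log(1+\mu/\lambda)\bigr),
\]
where $D=2+n^2/(m+n)$, $\lambda=\log(D\log n)$ and $\mu=\min(\log n,D\log l)$.
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, the running time is:
\begin{enumerate}
\item $O(n^2\log\log(2l)\log\log n)$, and hence $O(n^2(\log\log n)^2)$, on all graphs;
\item $O(m(\log\log n)^2)$ if $m\geq n^2/\log^{O(1)}n$;
\item $o(m\log n)$ if $m=n^{2-o(1)}$;
\item $O(\min((m+n)\log n,\ n^2\log l))$ on all graphs.
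\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, use $\mu\leq D\log l$ and $M=O(n^2/D)$ to get
\[
T=O\Bigl(\frac{n^2}{D}\,(\log D+\log\log n)\,(\log D+\log\log(2l))\Bigr).
\]
Then note that $\log^2D=O(D)$ and $l=O(n^2)$. For the second, use $\lambda=O(\log\log n)$ and $\mu\leq\log n$. For the third, $z=\lambda/\log n$ tends to 0, and $T\leq z\log(1+1/z)\,M\log n$. The fourth follows from $T=O(M\mu)$.
\end{proof}

\section{Fuzzy Bisimulations under the G\"odel Semantics}
\label{sec:goedel}

Proposition~\ref{prop:cuts} does not depend on how the cuts are chosen. We use this to transfer the bound to the problem studied by Nguyen~\cite{Nguyen21}.

Let $a\Leftrightarrow b$ be 1 if $a=b$, and $\min(a,b)$ otherwise. A function $Z:V\times V\to[0,1]$ is a \emph{fuzzy bisimulation} of $G$ under the G\"odel semantics~\cite{Fan15,Nguyen21} if, for all values of the free variables,
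\begin{align*}
Z(x,x')&\leq(L(x)(p)\Leftrightarrow L(x')(p)),\\
\min(Z(x,x'),E(x,r,y))&\leq\max_{y'}\min(E(x',r,y'),Z(y,y')),\\
\min(Z(x,x'),E(x',r,y'))&\leq\max_{y}\min(E(x,r,y),Z(y,y')).
\end{align*}

We use the usual decomposition by thresholds. For $\alpha\in(0,1]$, let $G_\alpha$ be the graph whose edge degrees are 1 where $E\geq\alpha$ and 0 elsewhere, and whose vertex degrees are $\min(L(x)(p),\alpha)$. Let $0=\alpha_0<\dots<\alpha_k=1$ list 0, 1 and all degrees that occur in $E$ or $L$. Put $R_0=V\times V$. For $i\geq1$, let $R_i$ be the largest bisimulation of $G_{\alpha_i}$ contained in $R_{i-1}$. By induction, every $R_i$ is an equivalence relation.

\begin{lemma}\label{lem:goedel}
The greatest fuzzy bisimulation of $G$ is $Z^*(x,x')=\max\{\alpha_i\mid\tuple{x,x'}\in R_i\}$.
\end{lemma}

\begin{proof}
Write $Z_\alpha=\{\tuple{x,x'}\mid Z(x,x')\geq\alpha\}$. We have $(a\Leftrightarrow b)\geq\alpha$ iff $\min(a,\alpha)=\min(b,\alpha)$. Hence $Z$ is a fuzzy bisimulation iff, for every $\alpha\in(0,1]$, the relation $Z_\alpha$ satisfies (B1)--(B3) for $G_\alpha$. These conditions are the same for all $\alpha\in(\alpha_{i-1},\alpha_i]$, and $Z^*_\alpha=R_i$ for such $\alpha$. So $Z^*$ is a fuzzy bisimulation.

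Let $Z$ be any fuzzy bisimulation. For $\alpha\in(\alpha_{i-1},\alpha_i]$, induction on $i$ gives $Z_\alpha\subseteq Z_{\alpha_{i-1}}\subseteq R_{i-1}$, and therefore $Z_\alpha\subseteq R_i$. Thus $Z\leq Z^*$.
\end{proof}

A \emph{tree representation} of $Z^*$ is a rooted tree with $O(n)$ nodes labeled by degrees, whose leaves partition $V$, such that $Z^*(x,x')$ labels the lowest common ancestor of the leaves containing $x$ and $x'$.

\begin{theorem}\label{thm:goedel}
Under the assumptions of Theorem~\ref{thm:main}, a tree representation of the greatest fuzzy bisimulation under the G\"odel semantics can be computed deterministically within the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. The full $n\times n$ relation can be computed in time $O(n^2\log\log(2l)\log\log n)$.
\end{theorem}

\begin{proof}
Rank the edge degrees, sort the vertex degrees and merge the two lists. This takes time $O(T)$. Start with $\bbP=\bbQ=\{V\}$ and perform stages $i=1,\dots,k$. Stage $i$ begins with $\bbP=\bbQ$ equal to the partition of $R_{i-1}$. It first splits $\bbP$ according to membership in each non-empty set of the form
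\begin{equation}\label{eq:sets}
\{x\mid L(x)(p)=\alpha_{i-1}\}\qquad\text{or}\qquad\{x\mid\mx(x,r,Y)=\alpha_{i-1}\},
\end{equation}
where $p\in\SV$, $r\in\SE$ and $Y\in\bbQ$. It then runs the loop of Algorithm~\ref{alg:main} for $G_{\alpha_i}$.

At the beginning of the stage, both $\min(L(x)(p),\alpha_{i-1})$ and the truth value of $\mx(x,r,Y)\geq\alpha_{i-1}$ are constant on blocks. Splitting by~\eqref{eq:sets} therefore gives the coarsest refinement on whose blocks the same holds for $\alpha_i$. The partition of $R_i$ refines it by Lemma~\ref{lem:char}, since every $Y\in\bbQ$ is a union of classes of $R_i$. The hypothesis of Lemma~\ref{lem:loop} now holds for $G_{\alpha_i}$. By Lemmas~\ref{lem:char} and~\ref{lem:loop}, the stage ends with $\bbP=\bbQ$ equal to the partition of $R_i$.

All stages together perform one sequence of cuts, which we answer for the matrix of $G$ by Proposition~\ref{prop:cuts}. To get the answer for $G_{\alpha_i}$, drop the triples $\tuple{\rho,a,b}$ with $a<\alpha_i$. In the others, replace each value by 1 if it is at least $\alpha_i$, and by 0 otherwise.

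It remains to find the sets~\eqref{eq:sets}. Those of the first kind are read from the sorted vertex degrees. Those of the second kind are computed directly for $i=1$. For the later stages, give the blocks of $\bbQ$ integer names, with $Y\setminus S$ keeping the name of $Y$. For each degree $v>0$, keep a list of signed records $\pm\tuple{\rho,Y}$. We maintain that the signs of $\tuple{\rho,Y}$ in this list add up to 1 if $\mx(\rho,Y)=v$, and to 0 otherwise. Initially there is one positive record for each non-empty row. For every triple $\tuple{\rho,a,b}$ reported for $G$ at a cut $\tuple{S,Y}$, append
\begin{itemize}
\item $-\tuple{\rho,Y}$ to the list of $\max(a,b)$;
\item $+\tuple{\rho,S}$ to the list of $a$;
\item $+\tuple{\rho,Y}$ to the list of $b$, if $b>0$.
\end{itemize}
Stage $i>1$ reads the list of $\alpha_{i-1}$, groups equal pairs, adds their signs, and groups the surviving pairs by edge label and block. This takes time linear in the length of the list, and so does splitting $\bbP$ by the resulting sets. Each list is read at most once. By Lemma~\ref{lem:cuts}, the lists have total length $O(M\log D)$. As $k=O(M)$, the total time is $O(T)$.

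Whenever a group of vertices is moved out of a block of $\bbP$ in stage $i$, label the tree node of that block by $\alpha_{i-1}$ and give it the two parts as children. Label the final leaves by 1. By Lemma~\ref{lem:goedel}, this is a tree representation of $Z^*$. It can be expanded to a matrix in time $O(n^2)$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For fixed label sets and one-word degrees, we have reduced the time for computing the largest crisp bisimulation of a dense fuzzy graph from $O(n^2\log l\log n)$ to $O(n^2\log\log(2l)\log\log n)$. The new bound is below $m\log n$ whenever $m=n^{2-o(1)}$, however many degrees occur, and it never exceeds $O((m+n)\log n)$. The same data structure gives these bounds for a tree representation of the greatest fuzzy bisimulation under the G\"odel semantics.

The results are asymptotic. The algorithm has not been implemented, and with the constants chosen here, large frames arise only when $n>(D\log n)^{16}$. We have not treated the setting with counting successors of~\cite{NT}. Two questions remain open here: whether time $O(n^2)$ is possible for unrestricted $l$, and whether time $o(m\log n)$ is possible when $m=\Theta(n^{2-\varepsilon})$ for some fixed $0<\varepsilon<1$.

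\end{document}
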